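\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\BW}{\mathrm{BW}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MSG}{\mathrm{MSG}}
\newcommand{\UPD}{\mathrm{UPD}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof that Scale Equivariant Graph Metanetworks\\ Simulate Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Scale Equivariant Graph MetaNetworks (ScaleGMNs) process the parameters of a neural network while respecting its permutation and scaling symmetries. Their main theoretical guarantee, due to Kalogeropoulos, Bouritsas and Panagakis, is that they can simulate the forward and backward pass of an $L$-layer feedforward network in $L$ and $2L$ iterations. The original argument propagates \textit{reciprocals} of gradients, which makes backpropagation non-linear and requires an extra hypothesis on the aggregation. \textit{Can the backward pass be kept linear?} We show that it can: it suffices to multiply each gradient by the squared pre-activation of its neuron or, under sign symmetries, to leave it unchanged. The theorem then follows from one algebraic identity and one induction. The construction is explicit, aggregates by plain summation, attains the same iteration counts and remains valid when gradients or weights vanish.
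\end{abstract}

\section{Introduction}\label{sec:intro}

Metanetworks take the parameters of another Neural Network (NN) as their input. A basic test of their expressive power is whether they can \textit{run} that NN, i.e.\ evaluate it and differentiate it. For ScaleGMNs, \citet[Theorem 5.2]{scalegmn} give a positive answer for Feedforward NNs (FFNNs), provided that the message and update functions are sufficiently expressive.

The difficulty lies in the backward pass. When a hidden neuron is rescaled by $q$, its ScaleGMN representation is multiplied by $q$, but its gradient is \textit{divided} by $q$. Unless $q=\pm1$, gradients must therefore be stored in an encoded form. The proof in \cite[Appendix A.7.2]{scalegmn} stores their reciprocals. This turns the sum in the chain rule into the harmonic sum $(\sum_k a_k^{-1})^{-1}$, and it is then assumed that equivariant messages and updates can express this operation. Reciprocals are also undefined when a gradient is zero, as at every inactive \texttt{ReLU} neuron. \textit{Is there an encoding under which the chain rule is still a sum?}

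We use the identity
\begin{equation}\label{eq:identity}
\frac{u/W}{(r/W)^2}=W\,\frac{u}{r^2}.
\end{equation}
Suppose a vertex holds its gradient as a fraction $u/r^2$. A backward edge of ScaleGMN divides both $u$ and $r$ by the weight $W$, and so it \textit{multiplies} the gradient by $W$, exactly as backpropagation does. The receiving vertex puts the incoming fractions over a common denominator and adds the numerators. This gives the following:
\begin{itemize}
\item A self-contained proof of the simulation theorem (Theorem~\ref{thm:main}), in which the vertex update is the usual backpropagation rule.
\item The removal of the harmonic sum, and of the hypothesis about it. For positive scalings, that hypothesis cannot in fact be met (Appendix~\ref{app:additional}).
\item A single treatment of all scaling groups, which may differ between layers, with no requirement that gradients or weights be non-zero.
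\end{itemize}

\section{Related work}\label{sec:related}

\noindent\textbf{Expressive power of metanetworks.}
Simulation of the forward pass was shown for permutation equivariant models by \citet{navon}, \citet{lim} and \citet{kofinas}. The closest work to ours is \cite{scalegmn}, which added scale equivariance and the backward pass, and which contains the only earlier proof of the theorem that we know of. We keep its idea of storing the bias, the two activations and the two gradients at each vertex, and our forward pass is the standard one of \cite{lim,kofinas,scalegmn}. The recent universality theory of \citet{dayan} concerns permutation symmetries and explicitly leaves out scale equivariant models.

\noindent\textbf{Gradients under rescaling.}
Correcting the transformation law of a gradient with a metric is a classical idea in optimisation \cite{amari}. For neuron rescalings it underlies Path-SGD \cite{neyshabur} and the updates of \citet{badrinarayanan}; see also the unit-consistent adjoint of \citet{uhlmann}. Likewise, relevance propagation in \texttt{ReLU} networks is known to transport gradients multiplied by activations \cite{shrikumar,kindermans}. Our weighting is an instance of these ideas. What we add is that, through \eqref{eq:identity}, it fits inside a single ScaleGMN message.

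\section{Notation and Preliminaries}\label{sec:prelims}

\noindent\textbf{Notation.}
Neurons are the vertices of a graph with layers $0,\dots,L$, where $L\ge1$. The layer of vertex $i$ is always denoted by $\ell$, and its neighbours in layers $\ell-1$ and $\ell+1$ by $\cN_\FW(i)$ and $\cN_\BW(i)$. \textit{Throughout, $a/0=0$ and $\sign(0)=0$.} With this convention, \eqref{eq:identity} holds for all real $u,r,W$.

\noindent\textbf{Forward and backward pass.}
An FFNN with weights $W_{ij}$, biases $b_i$ and activation functions $\sigma_\ell$ computes the pre- and post-activations
\begin{equation}\label{eq:fw}
z_i=b_i+\sum_{j\in\cN_\FW(i)}W_{ij}x_j,\qquad x_i=\sigma_\ell(z_i).
\end{equation}
This covers layer $0$ too, if we let $b_i$ be the $i$-th input coordinate there and $\sigma_0$ the identity. For a loss $\loss$, write $\gamma_i=\partial\loss/\partial x_i$ and $\delta_i=\partial\loss/\partial z_i$. Given the $\gamma_i$ of layer $L$, the backward pass is
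\begin{equation}\label{eq:bw}
\gamma_i=\sum_{k\in\cN_\BW(i)}W_{ki}\delta_k\quad(\ell<L),\qquad \delta_i=\sigma_\ell'(z_i)\,\gamma_i.
\end{equation}
Where $\sigma_\ell$ is not differentiable we set $\sigma'_\ell=0$, as is customary for \texttt{ReLU}, and take \eqref{eq:bw} as the definition.

\noindent\textbf{Scaling groups.}
As in \cite{scalegmn}, each layer has a multiplicative group $D_\ell\subseteq\R\setminus\{0\}$ such that
\begin{equation}\label{eq:symm}
\sigma_\ell(qz)=q\,\sigma_\ell(z)\qquad\text{for all } q\in D_\ell,\ z\in\R,
\end{equation}
and $D_0=D_L=\{1\}$. Of the conditions placed on activations in \cite[Proposition 4.1]{scalegmn}, we assume only that the hidden ones are \textit{non-linear}.

\noindent\textbf{Bidirectional ScaleGMN.}
We need only the following special case of the architecture of \cite[Section 5 and Appendix A.2]{scalegmn}. Edges carry fixed scalars: $e_{ij}=W_{ij}$ for $j\in\cN_\FW(i)$, and $e_{ij}=1/W_{ji}$ for $j\in\cN_\BW(i)$. The representation $\bh^0(i)$ is a linear function of the bias and, at input and output vertices, of the positional encoding. For $t\ge1$,
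\begin{align*}
m^t_{*}(i)&=\sum_{j\in\cN_{*}(i)}\MSG_{*}\big(\bh^{t-1}(i),\ e_{ij}\bh^{t-1}(j)\big),\qquad *\in\{\FW,\BW\},\\
\bh^t(i)&=\UPD\big(\bh^{t-1}(i),\ m^t_\FW(i),\ m^t_\BW(i)\big).
\end{align*}
Here $e_{ij}\bh^{t-1}(j)$ is an instance of the Hadamard-product block $\mathsf{ReScaleEq}$. The functions $\MSG_*$ and $\UPD$ may differ between input, hidden and output vertices, and between layers with different activations or groups. If $D_\ell=\{1\}$, they are unconstrained. Otherwise each is a $\mathsf{ScaleEq}$ layer acting on the concatenation $\ba$ of its arguments:
\begin{equation}\label{eq:block}
\ba\mapsto(\boldsymbol{\Gamma}\ba)\odot\rho(\ba),\qquad\text{where }\rho(q\ba)=\rho(\ba)\text{ for all }q\in D_\ell.
\end{equation}
In words, \textit{each output coordinate is a linear form times an invariant}.

We call the model \textit{sufficiently expressive} if any invariant $\rho$, and any map in the unconstrained case, may be used. All these maps are available under the assumption in \cite{scalegmn} that $\mathsf{ScaleEq}$ contains every scale equivariant function. We will use only $\sigma_\ell$, $\sigma'_\ell$, absolute values and arithmetic.

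\section{Scaling symmetries and derivatives}\label{sec:symms}

We call $\ell$ a \textbf{sign layer} if $D_\ell\subseteq\{-1,1\}$, and a \textbf{scale layer} otherwise. Input, output, \texttt{tanh} and \texttt{sine} layers are sign layers, while \texttt{ReLU} layers, with $D_\ell=\R_{>0}$, are scale layers. Define
\begin{equation}\label{eq:mu}
\mu_\ell(z)=\begin{cases}1&\text{in a sign layer,}\\ z^2&\text{in a scale layer,}\end{cases}
\qquad\text{so that}\quad \mu_\ell(qz)=q^2\mu_\ell(z)\ \text{ for } q\in D_\ell.
\end{equation}
We will multiply gradients by $\mu_\ell(z_i)$. This factor can vanish only at points where the activation has no derivative (proof in Appendix~\ref{app:proofs}):

\begin{lemma}\label{lem:kink}
In a scale layer, $\sigma_\ell$ is not differentiable at $0$.
\end{lemma}

\section{Backpropagation as Scale Equivariant Message Passing}\label{sec:method}

\noindent\textbf{Main idea.}
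A vertex representation has six slots, $\bh=(b,z,x,u,v,r)$. Letters without a vertex index always denote slots. The first three will hold $b_i,z_i,x_i$. The next two will hold $\mu_\ell(z_i)\delta_i$ and $\mu_\ell(z_i)\gamma_i$. The last is chosen so that $u/r^2=\delta_i$. As in \cite{scalegmn}, positional encodings supply the input to layer $0$ and the gradients $\gamma_i$ to layer $L$. We start from
\begin{equation}\label{eq:init}
\bh^0(i)=(b_i,b_i,b_i,0,0,0),\quad\text{except that $v=\gamma_i$ at output vertices.}\tag{Init}
\end{equation}

\noindent\textbf{Messages.}
Let $\bh$ be the representation of the receiver, and $\tilde\bh=(\tilde b,\tilde z,\tilde x,\tilde u,\tilde v,\tilde r)$ that of a neighbour after multiplication by the edge scalar. Set
\begin{equation}\label{eq:msg}
\MSG_\FW(\bh,\tilde\bh)=\tilde x,\qquad
\MSG_\BW(\bh,\tilde\bh)=\mu_\ell(z)\,\frac{\tilde u}{\tilde r^{\,2}}.\tag{Msg}
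\end{equation}
The factor $\mu_\ell(z)$ belongs to the receiver, so it is common to all terms of the backward sum.

\noindent\textbf{Update.}
Let $s=b+m_\FW$. Let $m=m_\BW$, except at output vertices, where $m=v$. Set
\begin{equation}\label{eq:upd}
\UPD(\bh,m_\FW,m_\BW)=\big(b,\ s,\ \sigma_\ell(s),\ \sigma'_\ell(s)\,m,\ m,\ r_{\mathrm{new}}\big),\tag{Upd}
\end{equation}
where $r_{\mathrm{new}}=s$ in a scale layer and $r_{\mathrm{new}}=\sign(m)$ in a sign layer.

\noindent\textbf{Expressive power.}
These functions do not depend on the iteration, the layer widths or the parameters of the FFNN. They yield the simulation theorem, with the layer-by-layer iteration counts of its precise form in \cite[Appendix A.7.2]{scalegmn} (proof in Appendix~\ref{app:proofs}):

\begin{theorem}\label{thm:main}
Take an FFNN as in Section~\ref{sec:prelims} and a sufficiently expressive Bidirectional ScaleGMN whose positional encodings contain the input and the gradient of the loss with respect to the output. The ScaleGMN can realise \eqref{eq:init}, \eqref{eq:msg} and \eqref{eq:upd}. With this choice, for all parameters, inputs and output gradients, the slots of $\bh^t(i)$ at a vertex of layer $\ell$ satisfy
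\begin{align}
(z,x)&=(z_i,x_i)&&\text{for all }t\ge\ell,\tag{F}\label{eq:F}\\
(u,v)&=\mu_\ell(z_i)\,(\delta_i,\gamma_i)&&\text{for all }t\ge2L-\ell.\tag{B}\label{eq:B}
\end{align}
Moreover, $\mu_\ell(z_i)\neq0$ whenever $\sigma_\ell$ is differentiable at $z_i$. Thus $L$ iterations simulate the forward pass and $2L$ iterations simulate the backward pass.
\end{theorem}

Sign layers, including the input layer, store the gradients themselves. In scale layers they are read off as $u/z^2$ and $v/z^2$. Appendix~\ref{app:additional} shows that the reciprocal encoding of \cite{scalegmn} is available at the same iteration, and how to recover both gradients even at the kink of \texttt{ReLU}.

\noindent\textbf{Limitations.}
Like the original theorem, ours concerns exact representation with idealised blocks, and gives no approximation rates for MLPs of finite size. Reciprocal \textit{weights} still appear on backward edges, since they are part of the architecture.

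\section{Conclusion}\label{sec:conclusion}

Once gradients are weighted by $\mu_\ell(z_i)$, they scale like vertex representations and still obey a linear recursion. Ordinary backpropagation is then itself a ScaleGMN, and the simulation theorem needs no statement about the expressive power of set functions.

\appendix

\section{Appendix}

\subsection{Additional considerations}\label{app:additional}

Nothing in this subsection is used in the proof of Theorem~\ref{thm:main}.

\noindent\textbf{The aggregation hypothesis of the original proof.}
The last step in \cite[Appendix A.7.2]{scalegmn} assumes scale equivariant functions $g_m,g_U$ with
\[
g_U\Big(\sum_k g_m(a_k)\Big)=\Big(\sum_k a_k^{-1}\Big)^{-1}
\]
for the scalars $a_k=1/(W_{ki}\delta_k)$. For positive scalings no such pair exists, whatever the output dimension of $g_m$. Equivariance gives $g_m(a)=a\,g_m(1)$ for $a>0$. The left side is therefore the same for $(a_1,a_2)=(2,2)$ and $(1,3)$, while the right side is $1$ and $3/4$ respectively. This affects only the argument, since Theorem~\ref{thm:main} supplies its conclusion.

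\noindent\textbf{Recovering the reciprocal encoding.}
Append to \eqref{eq:upd} the two coordinates $m\cdot\mu_\ell(s)/(\sigma'_\ell(s)m^2)$ and $m\cdot\mu_\ell(s)/m^2$. Both have the form \eqref{eq:block}. If $\sigma_\ell$ is differentiable at $z_i$, then for $t\ge2L-\ell$ they equal $1/\delta_i$ and $1/\gamma_i$, the values stored in \cite{scalegmn}.

\noindent\textbf{Uninverted edges and several inputs.}
When all layers are sign layers, \cite{scalegmn} also allows backward edges to carry $W_{ki}$ itself. In that case take $\MSG_\BW=\tilde u$, which gives the term $W_{ki}\delta_k$ directly. Several inputs are handled in parallel, with one copy of the slots for each.

\noindent\textbf{Inputs that hit a kink.}
If $z_i=0$ in a scale layer, the quotient $u/z^2$ still returns $\delta_i=0$, but $\gamma_i$ cannot be read from that vertex. For networks whose hidden groups are all $\R_{>0}$, such as (leaky) \texttt{ReLU} networks, another denominator removes this exception and permits any convention for $\sigma'_\ell(0)$. Assume that each hidden neuron has a non-zero bias or incoming weight; this is automatic in \cite{scalegmn}, where all weights are inverted. Put $n_i=1$ at input and output vertices and, following the path-norm recursion \cite{neyshabur}, put
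\[
n_i=|b_i|+\sum_{j\in\cN_\FW(i)}|W_{ij}|\,n_j>0
\]
at hidden ones. Hold $r=1$ at input and output vertices. At hidden vertices, add $|\tilde r|$ as a second coordinate of the forward message, and let $r_{\mathrm{new}}$ be $|b|$ plus the sum of these coordinates. This has the form \eqref{eq:block}: any positively homogeneous coordinate that vanishes together with a linear form is that form times an invariant, so $|\tilde r|$ and $|b|$ qualify, and the addition is a second, linear, $\mathsf{ScaleEq}$ layer (stacking is permitted in \cite{scalegmn}). The argument for \eqref{eq:F} gives $r=n_i$ for $t\ge\ell$. Now use $\mu_\ell(r)$ in place of $\mu_\ell(z)$ in \eqref{eq:msg}. The induction below then gives $(u,v)=n_i^2(\delta_i,\gamma_i)$ for $t\ge2L-\ell$, and \eqref{eq:R} is immediate from $n_i>0$.

\subsection{Deferred Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
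The group $D_\ell$ contains some $q$ with $|q|<1$, and \eqref{eq:symm} gives $\sigma_\ell(0)=0$. If $\sigma_\ell$ had a derivative $c$ at $0$, then $\sigma_\ell(z)/z=\sigma_\ell(q^nz)/(q^nz)\to c$ for every $z\ne0$. Hence $\sigma_\ell$ would be linear.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assertion that $\mu_\ell(z_i)\ne0$ follows from Lemma~\ref{lem:kink}.

\textit{First, the functions have the form \eqref{eq:block}.} Only $D_\ell\ne\{1\}$ needs checking, and then $\sigma_\ell(0)=0$ by \eqref{eq:symm}. The coordinates of \eqref{eq:msg} and \eqref{eq:upd} that are not already linear are
\[
\tilde u\cdot\frac{\mu_\ell(z)}{\tilde r^{\,2}},\qquad
s\cdot\frac{\sigma_\ell(s)}{s},\qquad
m\cdot\sigma'_\ell(s),\qquad
m\cdot\frac1{|m|}\quad\text{(sign layers only)}.
\]
Each first factor is a linear form. The second factors are invariant by \eqref{eq:mu}, by \eqref{eq:symm}, by differentiating \eqref{eq:symm}, and by $|q|=1$, respectively. For the third, note that $\sigma_\ell$ is differentiable at $qs$ exactly when it is at $s$.

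\textit{Second, they compute the two passes.} The slot $b$ never changes, and neither does $v$ at an output vertex. We prove \eqref{eq:F} and \eqref{eq:B} by induction on $t$, together with
\begin{equation}\label{eq:R}
u/r^2=\delta_i\qquad\text{for all }t\ge2L-\ell.\tag{R}
\end{equation}
\begin{itemize}
\item (\textit{Base case.}) At $t=0$ the only claim is \eqref{eq:F} for $\ell=0$, which holds by \eqref{eq:init}.

\item (\textit{Induction step.}) Let $t\ge1$. If $t\ge\ell$, all $j\in\cN_\FW(i)$ satisfy \eqref{eq:F} at time $t-1$. So $s=b_i+\sum_jW_{ij}x_j=z_i$, and \eqref{eq:upd} gives \eqref{eq:F}.

Suppose further that $t\ge2L-\ell$. If $\ell=L$, then $m=\gamma_i=\mu_L(z_i)\gamma_i$. If $\ell<L$, then $t-1\ge2L-(\ell+1)\ge\ell$. So at time $t-1$, vertex $i$ satisfies \eqref{eq:F} and all $k\in\cN_\BW(i)$ satisfy \eqref{eq:R}. By \eqref{eq:identity},
\[
m=\sum_{k\in\cN_\BW(i)}\mu_\ell(z_i)\,W_{ki}\delta_k=\mu_\ell(z_i)\,\gamma_i.
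\]
In both cases \eqref{eq:upd} gives \eqref{eq:B}.

Finally, $u/r^2$ is now $\delta_i/\sign(\gamma_i)^2$ in a sign layer and $z_i^2\delta_i/z_i^2$ in a scale layer. This equals $\delta_i$ if the denominator is non-zero. If it is zero, then either $\gamma_i=0$, or $z_i=0$ in a scale layer and $\sigma'_\ell(z_i)=0$ by Lemma~\ref{lem:kink} and our convention. Either way $\delta_i=0$, and \eqref{eq:R} holds.\qedhere
\end{itemize}
\end{proof}

\end{document}
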